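# Diffusions with Markov Incremental Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The increments of a diffusion, measured from a fixed positive time, do not usually form a Markov process. For a multivariate linear Stochastic Differential Equation (SDE) with measurable coefficients and possibly degenerate noise, we give a necessary and sufficient condition for the increments from a single time to solve a linear SDE again. The resulting covariance kernels correct and extend a theorem of Fendick: its symmetric parameter must be replaced by an arbitrary matrix, and in dimension $m$ the drift can change regime up to $m$ times. We then remove the assumption of linearity. If an elliptic diffusion with locally Lipschitz coefficients has Markov increments from a sequence of times tending to zero, then its noise is additive and its drift has an explicit form on each of at most $m+1$ intervals. For continuous coefficients the classification is complete. The law is that of a Gaussian process with independent increments, weighted by the exponential of a Lévy area and by a function of the current state.

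# 1 Introduction

The solution to an SDE is a Markov process, but an observer who records only its changes after a given time generally needs the whole record to forecast it. Let $\{X(t):0\le t<T\le\infty\}$ take values in $\mathbb R^m$ with $X(0)=0$, and define its *incremental processes* by

$$X_\varepsilon(t)\equiv X(t)-X(\varepsilon)\quad\text{for }\varepsilon\le t<T. \tag{1.1}$$

We ask when these processes inherit the Markov property. For a model of asset returns, this is the question of whether the model remains Markov when the date from which returns are measured is moved.

Fendick [1] studied the case in which, for every sufficiently small $\varepsilon\ge0$,

$$dX_\varepsilon(t)=\mu_\varepsilon(t)X_\varepsilon(t)\,dt+\sigma_\varepsilon(t)\,dW_\varepsilon(t) \tag{1.2}$$

with locally bounded deterministic coefficients and a Brownian motion $W_\varepsilon$. (He restarts the clock at $\varepsilon$; we do not.) Put $A(t)=\int_0^t\sigma_0\sigma_0^\top du$. When $\mu_0(0)$ and $\sigma_0(0)$ are nonsingular, his Theorem 1 asserts that

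$$\Gamma_\varepsilon(t,s)\equiv E[X_\varepsilon(t)X_\varepsilon(s)^\top]=\big(I+(A(t)-A(\varepsilon))\,\omega^{-1}\big)\big(A(s)-A(\varepsilon)\big) \tag{1.3}$$

for $\varepsilon\le s\le t$ and some symmetric matrix $\omega$. The scalar case with stationary increments goes back to Fendick [2], and it arises as a limit of queueing inputs in Fendick and Whitt [3]. We know of no later classification that goes beyond [1].

The kernels (1.3) are only part of the answer. Examples 1 and 2 below satisfy the hypotheses of [1] and violate (1.3), for two different reasons. Theorem 1 gives the full answer in the linear case. It is an equivalence, it concerns a single $\varepsilon$, and its only non-degeneracy assumption is that $X(\varepsilon)$ has nonsingular covariance. Corollary 1 gives the kernel that replaces (1.3), and Corollary 2 treats stationary increments.

Theorem 2 drops both linearity and Gaussianity. It allows state-dependent drift and noise that are locally Lipschitz in the state and measurable in time. Of the incremental processes it assumes only the Markov property, along a sequence $\varepsilon\downarrow0$. For continuous coefficients, this property holds exactly when the diffusion matrix is a function $a(t)$ of time alone and the drift is

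$$a(t)\big(\Omega x+c(t)+\nabla\log h(t,x)\big),$$

where $\Omega$ is a constant skew-symmetric matrix and $h$ is a positive solution to a linear parabolic equation. Every $X_\varepsilon$ is then Markov. For discontinuous coefficients we prove that this form is necessary on each of at most $m+1$ intervals. We determine the exact matching conditions between those intervals only in the linear case.

These conclusions are related to the theory of diffusions with common bridges. In the language of Clark [4], Levy and Krener [5], and Rœlly and Thieullen [6], our Lemma 5 says that the reciprocal characteristics of $X$ do not depend on the state, with $\Omega$ playing the role of a constant magnetic field. Benjamini and Lee [7] and Fitzsimmons [8] relate common bridges to Doob transforms. The scalar form of our Riccati equation appears in Hildebrandt and Rœlly [9]. Those works start from information about bridges. We assume none, and the main step, Lemma 4, extracts it from the Markov property of (1.1).

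## 1.1 Organization of the Paper

Section 2 recalls a filtering formula, proves the classification for linear SDEs, and derives the kernels and counterexamples. Section 3 proves the classification for nonlinear diffusions. Its proofs do not depend on Section 2.

# 2 Results for Linear SDEs

Let $\mu$ and $\sigma$ be measurable and locally bounded on $[0,T)$, and let

$$dX=\mu X\,dt+dM,\qquad dM=\sigma\,dW,\qquad X(0)=0.$$

Write $a=\sigma\sigma^\top$, and let $f$ be the nonsingular solution to $\dot f=\mu f$ with $f(0)=I$. By Section 5.6 of Karatzas and Shreve [10],

$$X(t)=f(t)\int_0^tf^{-1}dM,\qquad \Gamma_0(t,s)=f(t)\Big(\int_0^sf^{-1}af^{-\top}du\Big)f(s)^\top\quad\text{for }s\le t. \tag{2.1}$$

We say that $X_\varepsilon$ *solves a linear SDE* if (1.2) holds with measurable, locally bounded coefficients, possibly on an extended probability space.

Fix $\varepsilon\in(0,T)$ and put $Z=X(\varepsilon)$ and $\Sigma=\Gamma_0(\varepsilon,\varepsilon)$. Let $\hat Z(t)$ be the conditional mean of $Z$ given $X_\varepsilon$ on $[\varepsilon,t]$, and let $P(t)$ be the covariance of $Z-\hat Z(t)$. The first lemma is the Kalman–Bucy filter for a constant signal; see Liptser and Shiryaev [11]. We include the proof because $a$ may be singular.

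**Lemma 1:** *Suppose that $\Sigma$ is nonsingular, that $\mu=aH^\top$ almost everywhere on $[\varepsilon,t]$, and that*

$$J(t)\equiv\Sigma^{-1}+\int_\varepsilon^tHaH^\top du \tag{2.2}$$

*is finite. Then $P(t)=J(t)^{-1}$ and*

$$\hat Z(t)=J(t)^{-1}\int_\varepsilon^tH\,(dX_\varepsilon-\mu X_\varepsilon\,du)=Z+J(t)^{-1}\Big(\int_\varepsilon^tH\,dM-\Sigma^{-1}Z\Big). \tag{2.3}$$

*Proof:* The process $O=X_\varepsilon-\int_\varepsilon^\cdot\mu X_\varepsilon\,du$ has the same closed linear span on $[\varepsilon,t]$ as $X_\varepsilon$. It satisfies $dO=\mu Z\,du+dM$, which shows that the two expressions in (2.3) agree. They lie in that span, as we see by approximating $H$ by step functions in the seminorm $(\int|H\sigma|^2du)^{1/2}$. For $s\le t$,

$$E\Big[\Big(\int_\varepsilon^tH\,dM-\Sigma^{-1}Z\Big)O(s)^\top\Big]=\int_\varepsilon^s(Ha-\mu^\top)\,du=0 .$$

This proves (2.3). The vector in parentheses has covariance $J(t)$, so $P(t)=J(t)^{-1}$. ∎

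Since $HaH^\top=\mu^\top a^+\mu$, where $a^+$ is the pseudo-inverse, $J$ does not depend on the choice of $H$.

**Theorem 1:** *Suppose that $\Gamma_0(\varepsilon,\varepsilon)$ is nonsingular. Then $X_\varepsilon$ solves a linear SDE if and only if there are an integer $0\le k\le m$, times $\varepsilon=\tau_0<\tau_1<\dots<\tau_{k+1}=T$, subspaces $\mathbb R^m\supsetneq V_1\supsetneq\dots\supsetneq V_k$, and a locally bounded matrix function $H$ on $[\varepsilon,T)$ such that*

*(i) $\mu=aH^\top$ almost everywhere;*

*(ii) on each $[\tau_j,\tau_{j+1})$, $H$ is locally absolutely continuous and $\dot H=-HaH^\top$;*

*(iii) $H(\tau_j)=\Pi_jH(\tau_j-)$ for $1\le j\le k$, where $\Pi_j$ is the projection with range $V_j$ and kernel $J(\tau_j)V_j^\perp$.*

*In that case one may take $\sigma_\varepsilon=\sigma$ and $\mu_\varepsilon=\mu(I+J^{-1}H)$.*

*Proof:* The projections exist because $J$ is positive definite. Write $Y=X_\varepsilon$.

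*Sufficiency.* By (i) and (ii), $\dot H=-H\mu$, so $Hf$ is constant on each $[\tau_j,\tau_{j+1})$. By (iii), the columns of $H(t)$ therefore lie in $V_j$ for all $t\ge\tau_j$. Consequently,

$$J(t)w=J(\tau_j)w\ \text{ for all }t\ge\tau_j,\qquad \mu(t)w=0\ \text{ for almost all }t\ge\tau_j,\qquad\text{whenever }w\in V_j^\perp. \tag{2.4}$$

Integration by parts in (2.3) gives

$$J(t)\hat Z(t)=H(t)Y(t)-\sum_{\varepsilon<\tau_j\le t}\big(H(\tau_j)-H(\tau_j-)\big)Y(\tau_j).$$

The $j$th summand lies in $\ker\Pi_j=J(t)V_j^\perp$, which $\mu(t)J(t)^{-1}$ annihilates. Hence $\mu\hat Z=\mu J^{-1}HY$. The innovation $Y-\int\mu(Y+\hat Z)\,du$ is a continuous martingale in the filtration of $Y$, with quadratic variation $\int a\,du$. It can therefore be written as $\int\sigma\,dW_\varepsilon$, which gives (1.2) with the stated coefficients.

*Necessity, step 1: factoring $\mu$.* Let $N=Y-\int_\varepsilon^\cdot\mu_\varepsilon Y\,du$. By (1.2), $N$ is a Gaussian martingale. Its quadratic variation is that of $Y$, namely $\int a\,du$, and it has the same closed linear span as $Y$ on every $[\varepsilon,t]$. Thus $\hat Z(t)=\int_\varepsilon^t\Lambda\,dN$ for a deterministic $\Lambda$, and $P$ is continuous. Also

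$$dN-dM=\big(\mu Z+(\mu-\mu_\varepsilon)Y\big)\,dt .$$

Future increments of $N$ and of $M$ are orthogonal to the past of $Y$. It follows that

$$\mu(t)\hat Z(t)=\big(\mu_\varepsilon(t)-\mu(t)\big)Y(t)\quad\text{for almost every }t, \tag{2.5}$$

and hence that $dN=dM+\mu(Z-\hat Z)\,dt$. Computing $E[N(t)Z^\top]=E[N(t)\hat Z(t)^\top]$ in two ways yields $\mu P=a\Lambda^\top$ almost everywhere.

Let $\theta>\varepsilon$ be the first time at which $P$ is singular, with $\theta=T$ if there is none. On $[\varepsilon,\theta)$, Lemma 1 applies to $H_*=P^{-1}\Lambda$.

*Step 2: the subspaces.* For $\varepsilon\le t<\theta$ let

$$V(t)=\{w:\mu(u)w=0\text{ for almost every }u\in(t,\theta)\}^\perp. \tag{2.6}$$

This family is nonincreasing and right-continuous. It therefore takes values $V_0\supsetneq\dots\supsetneq V_k$, with $k\le m$, on consecutive intervals $[\tau_j,\tau_{j+1})$, where for now $\tau_{k+1}=\theta$. Define $\Pi_j$ as in (iii) for $0\le j\le k$. Since $\dot J=H_*\mu$, (2.4) holds before time $\theta$. In particular $\ker\Pi_{j-1}\subset\ker\Pi_j$, so $\Pi_j\Pi_{j-1}=\Pi_j$.

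Fix $t\in[\tau_j,\tau_{j+1})$. Condition (2.5) at a time $u\in(t,\theta)$ on the path of $Y$ up to time $t$. By (1.2), the result shows that $\mu(u)\hat Z(t)$ is a linear function of $Y(t)$. The same is then true of $v^\top\hat Z(t)$ for every $v\in V_j$. Put

$$\xi(t)=\int_\varepsilon^tf^{-1}dM,\qquad S(t)=\int_\varepsilon^tH_*\,dM .$$

These martingales are independent of $Z$, and $Y(t)=(f(t)f(\varepsilon)^{-1}-I)Z+f(t)\xi(t)$. Comparing the parts independent of $Z$ in (2.3), we find that $v^\top J(t)^{-1}S(t)$ is a linear function of $\xi(t)$ for every $v\in V_j$. The functionals $v^\top J(t)^{-1}$ have common kernel $J(t)V_j^\perp=\ker\Pi_j$. Hence $\Pi_jS(t)=K\xi(t)$ for some matrix $K$.

*Step 3: constructing $H$.* The matrices $K$ that work at time $t$ form a nonempty affine space. By the martingale property, this space can only shrink as $t$ increases, so it stabilizes as $t\uparrow\tau_{j+1}$. There is therefore a matrix $K_j$ with

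$$\Pi_jS(t)=K_j\xi(t)\quad\text{for all }\varepsilon\le t<\tau_{j+1}, \tag{2.7}$$

and we may assume that $K_j=\Pi_jK_j$. For $j=k,\dots,1$ in turn, replace $K_{j-1}$ by $K_j+(I-\Pi_j)K_{j-1}$. This preserves both properties and ensures that $K_j=\Pi_jK_{j-1}$.

Set $H=K_jf^{-1}$ on $[\tau_j,\tau_{j+1})$. Then (iii) holds. By (2.7), $Ha=\Pi_jH_*a=\Pi_j\mu^\top=\mu^\top$ almost everywhere on that interval, which is (i). Then $\dot H=-H\mu$ gives (ii).

Finally, if $\theta<T$, then $H$ is bounded on $[\varepsilon,\theta)$, and so is $P^{-1}=J$. This contradicts the singularity of $P(\theta)$. Hence $\theta=T$. ∎

We next compute the kernels when $H$ has no jumps. For any $m\times m$ matrix $C$, let $B=C-C^\top$ and let $D$ solve the linear equation

$$\dot D=a\,(I+BD),\qquad D(0)=0. \tag{2.8}$$

If $C$ is symmetric, then $D=A$. If $a$ is constant, then $D(t)=\int_0^te^{uaB}a\,du$. From now on $V(t)$ denotes (2.6) with $\theta=T$, for $0\le t<T$.

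**Corollary 1:** *Let $\Gamma_0(t,t)$ be nonsingular for $t>0$. Suppose either that $\mu$ and $a$ are continuous with $a$ nonsingular, or that $V(\cdot)$ is constant (as it is when $\mu$ is almost everywhere nonsingular). The following are equivalent.*

*(1) $X_\varepsilon$ solves a linear SDE along a sequence $\varepsilon\downarrow0$.*

*(2) $X_\varepsilon$ solves a linear SDE for every $\varepsilon\in(0,T)$.*

*(3) For some matrix $C$, $I+DC$ is nonsingular on $[0,T)$ and $\mu=a\,(I+DC)^{-\top}C$ almost everywhere.*

*Whenever (3) holds,*

$$\Gamma_\varepsilon(t,s)=\big(I+D(t)C-D(\varepsilon)C^\top\big)\big(D(s)-D(\varepsilon)\big)^\top\quad\text{for }0\le\varepsilon\le s\le t<T. \tag{2.9}$$

*Proof:* Assume (1). The function $H$ constructed in Theorem 1 has no jumps: under the first alternative it equals $\mu^\top a^{-1}$, and under the second $k=0$. So for each $\varepsilon$ in the sequence, the matrices $C$ with $\mu=af^{-\top}C$ almost everywhere on $(\varepsilon,T)$ form a nonempty affine space. These spaces are nested, so one $C$ works on $(0,T)$.

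For $H=C^\top f^{-1}$, the derivative $\dot H=-HaH^\top$ is symmetric, so $H^\top-H\equiv B$. Hence $\dot f=a(H+B)f=a(C^\top+Bf)$. By (2.8), $I+DC$ solves the same initial value problem, which proves (3).

Assume (3), and put $F=I+DC$ and $H=C^\top F^{-1}$. Differentiation using (2.8) shows that

$$D-D^\top=D^\top BD. \tag{2.10}$$

Expanding with (2.10) gives $CF-F^\top C^\top=F^\top BF$, that is, $H^\top-H=B$. Thus $\dot F=a(C^\top+BF)=\mu F$, so $F=f$ and $\dot H=-HaH^\top$. Theorem 1 with $k=0$ gives (2), which implies (1).

To obtain the kernel, note that (2.10) gives $f^\top(I+BD)-CD=I$. Therefore

$$\tfrac{d}{dt}(f^{-1}D)=f^{-1}a\,(I+BD-f^{-\top}CD)=f^{-1}af^{-\top}.$$

In particular $f^{-1}D$ is symmetric, and (2.1) becomes $\Gamma_0(t,s)=f(t)D(s)^\top$. Expanding the covariance of the increments gives (2.9). ∎

Formula (1.3) is the case of (2.9) in which $C=\omega^{-1}$ is symmetric and nonsingular.

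We say that $X$ has *stationary increments* if, for every $\varepsilon$, the process $X_\varepsilon(\varepsilon+\cdot)$ has the law of $X$ on $[0,T-\varepsilon)$.

**Corollary 2:** *Let $\Gamma_0(t,t)$ be nonsingular for $t>0$. Then $X$ has stationary increments if and only if $a$ is almost everywhere constant and (3) of Corollary 1 holds with $CaC^\top=C^\top aC$.*

*Proof:* Suppose that the increments are stationary. Their quadratic variation shows that $a$ is constant. Every $X_\varepsilon$ solves a linear SDE, so (i) of Theorem 1 confines $X$ to the range of $a$, and $a$ is nonsingular. Thus $\mu$ has a right-continuous version on $(0,T)$ with at most $m$ discontinuities. Comparing drifts gives $\mu(t-\varepsilon)=\mu(t)(I+J(t)^{-1}\mu(t)^\top a^{-1})$. A jump at $\tau$ would force one at $\tau+\varepsilon$ for every small $\varepsilon$, so there are none. Condition (3) follows as in Corollary 1.

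When $a$ is constant and (3) holds, we have $I+D(\varepsilon)B=e^{\varepsilon aB}$ and

$$D(\varepsilon+t)-D(\varepsilon)=e^{\varepsilon aB}D(t)=D(t)e^{\varepsilon Ba}.$$

Then (2.9) reads

$$\Gamma_\varepsilon(\varepsilon+t,\varepsilon+s)=\big(I+D(t)\,e^{\varepsilon Ba}Ce^{-\varepsilon aB}\big)D(s)^\top .$$

Since $D(t)$ is nonsingular for $t>0$, this is independent of $\varepsilon$ exactly when $BaC=CaB$, that is, when $C^\top aC=CaC^\top$. ∎

**Example 1:** Take $m=2$, $T=\pi/2$, $\sigma=I$, and $C=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Then $D(t)=\sin t\;e^{tC}$ and

$$\mu(t)=C-(\tan t)I,\qquad \Gamma_0(t,s)=\cos t\,\sin s\;e^{(t-s)C}\quad\text{for }s\le t .$$

The coefficients are analytic, $\mu(0)$ and $\sigma(0)$ are nonsingular, and the increments are stationary. Yet $\Gamma_0(t,t)=\frac12(\sin2t)I$, whereas (1.3) would make it a polynomial. So Theorem 1 and Corollary 3 of [1] fail as stated. The gap is at (2.13) of [1], where the factorization is taken to be forced. The first factor there corresponds to $I+D(t)C-D(\varepsilon)C$, while (2.9) has $C^\top$ in the last term.

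**Example 2:** Take $\sigma=I$ and $0<\tau_1<\dots<\tau_m<T$, and let $\mu(t)$ be diagonal with entries $(1+t)^{-1}\mathbf 1_{\{t<\tau_i\}}$. Here $H=\mu$ and $J$ are diagonal, so the conditions of Theorem 1 hold for every $\varepsilon$ with coordinate projections. Thus the bound $k\le m$ is attained. Since $\mu$ eventually vanishes, (1.3) fails even for $m=1$.

# 3 A Generalization for Nonlinear Diffusions

Now let

$$dX=b(t,X)\,dt+\sigma(t,X)\,dW,\qquad X(0)=0,\qquad a=\sigma\sigma^\top. \tag{3.1}$$

We make the following assumption throughout this section.

**(A)** *The coefficients are Borel. On each compact subset of $[0,T)\times\mathbb R^m$ they are bounded and uniformly Lipschitz in $x$, and $a$ is uniformly positive definite. The solution does not explode before $T$.*

The Markov property of $X_\varepsilon$ means that its own past and future are conditionally independent given its present value. Extending (2.6), let $V(t)$ be the orthogonal complement of the space of directions along which $b(u,\cdot)$ is constant for almost every $u\in(t,T)$. As before, $V(\cdot)$ is nonincreasing and right-continuous, so it changes at most $m$ times.

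When $a$ does not depend on $x$, we say that $b$ has *canonical form* on an interval if, almost everywhere there,

$$b=ag,\qquad g=\Omega x+c(t)+\nabla U,\qquad \partial_tU+\tfrac12\operatorname{tr}(a\nabla^2U)+\tfrac12g^\top ag=0. \tag{3.2}$$

Here $\Omega$ is a constant skew-symmetric matrix, $c$ is locally bounded, and $U(t,x)$ is continuous with locally bounded weak derivatives $\partial_tU$, $\nabla U$, and $\nabla^2U$. In terms of $h=e^U$, the last equation is linear:

$$\partial_th+\tfrac12(\nabla+\Omega x+c)^\top a\,(\nabla+\Omega x+c)\,h=0.$$

**Theorem 2:** *Assume (A).*

*(a) If $X_\varepsilon$ is Markov along a sequence $\varepsilon\downarrow0$, then $a(t,\cdot)$ is constant for almost every $t$, and $b$ has canonical form on each of the at most $m+1$ intervals on which $V(\cdot)$ is constant.*

*(b) Suppose that $b$ and $a$ are continuous, or that $V(\cdot)$ is constant. The following are equivalent.*

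*(1) $X_\varepsilon$ is Markov along a sequence $\varepsilon\downarrow0$.*

*(2) $X_\varepsilon$ is Markov for every $\varepsilon\in[0,T)$.*

*(3) $a(t,\cdot)$ is constant for almost every $t$, and $b$ has canonical form on $[0,T)$.*

*In that case, let $\mathbb Q$ be the law of the centered Gaussian process with independent increments and covariance $A(t)=\int_0^ta\,du$. The law of $X$ on $[0,t]$ has $\mathbb Q$-density*

$$\frac{h(t,X(t))}{h(0,0)}\exp\int_0^t(\Omega X+c)^\top dX. \tag{3.3}$$

Example 2 shows that the number of intervals in (a) cannot be reduced.

The proof rests on four lemmas. The idea is that $X_\varepsilon$ is a mixture, over the unobserved value $X(\varepsilon)$, of diffusions with translated coefficients. As $\varepsilon\downarrow0$, the Markov property of the mixture constrains the derivative of the likelihood with respect to translation.

**Lemma 2:** *If $X_\varepsilon$ is Markov for some $\varepsilon>0$, then $a(t,\cdot)$ is constant for almost every $t>\varepsilon$.*

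*Proof:* For almost every $t>\varepsilon$, the matrix $a(t,X(t))$ is almost surely both the left and the right derivative at $t$ of the quadratic variation of $X_\varepsilon$. It is thus measurable with respect to both the past and the future of $X_\varepsilon$. By conditional independence, it equals $\hat a(X_\varepsilon(t))$ for some Borel function $\hat a$.

Under the local conditions in (A), a weakly continuous solution to the Fokker–Planck equation consisting of probability measures has a continuous, strictly positive density at all times after the initial one. This follows from interior regularity and Harnack's inequality; see Chapters 6 and 8 of Bogachev, Krylov, Röckner, and Shaposhnikov [12]. Applying this fact from time $0$, and conditionally from time $\varepsilon$, shows that the law of $(X(\varepsilon),X(t))$ is equivalent to Lebesgue measure. Hence $a(t,x)=\hat a(y)$ for almost every $(x,y)$, and the continuous function $a(t,\cdot)$ is constant. ∎

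From now on $a=a(t)$. Put $g=a^{-1}b$, and let $H$ be a locally bounded Borel version of the matrix $H_{ij}=\partial g_j/\partial x_i$. Then $w\perp V(t)$ if and only if $w^\top H=0$ almost everywhere on $(t,T)\times\mathbb R^m$.

Realize $X$ as the coordinate process, and let $\mathbb P$ be the law of (3.1). Under $\mathbb Q$, take jointly measurable versions of

$$L_{s,t}(z)=\exp\Big(\int_s^tg^\top dX-\tfrac12\int_s^tg^\top ag\,dr\Big),\qquad S_{s,t}(z)=\int_s^tH\,(dX-ag\,dr),$$

where $g$ and $H$ are evaluated at $(r,z+X_s(r))$. Both are functionals of $z$ and $X_s$, and $E_{\mathbb Q}L_{s,t}(z)\le1$. Write $S(t)=S_{0,t}(0)$.

Neither law explodes. Girsanov's theorem, localized at exit times from balls, therefore shows that $\mathbb P$ and $\mathbb Q$ are equivalent on $[0,t]$, with density

$$L_{0,t}(0)=L_{0,s}(0)\,L_{s,t}(X(s)). \tag{3.4}$$

On the event that $z+X_s$ stays in a given ball, $L_{s,t}(z)$ and $S_{s,t}(z)$ are unchanged if $g$ is cut off outside a larger ball. This lets us apply the next lemma locally.

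**Lemma 3:** *Suppose that $g$ is bounded and uniformly Lipschitz in $x$ on $[0,t]\times\mathbb R^m$, and let $1\le p<\infty$. Then $z\mapsto L_{s,t}(z)$ is differentiable in $L^p(\mathbb Q)$, with gradient $L_{s,t}(z)S_{s,t}(z)$. The function and its gradient are continuous in $L^p(\mathbb Q)$ as functions of $(s,z)$.*

*Proof:* Let $(s',z')\to(s,z)$ and fix $r>s$. The vectors $z'+X_{s'}(r)$ converge to $z+X_s(r)$ and eventually have uniformly bounded densities. By Lusin's theorem, $H(r,z'+X_{s'}(r))\to H(r,z+X_s(r))$ in probability. Bounded convergence and the Burkholder–Davis–Gundy inequality then show that $S_{s,t}(z)$ and $\log L_{s,t}(z)$ are continuous in every $L^p$.

For fixed $r$ and $e$, we have $g(r,y+e)-g(r,y)=\int_0^1H(r,y+\lambda e)^\top e\,d\lambda$ for almost every $y$. The same holds for $\frac12g^\top ag$, whose gradient is $Hag$. The stochastic Fubini theorem gives

$$\log L_{s,t}(z+e)-\log L_{s,t}(z)=\int_0^1S_{s,t}(z+\lambda e)^\top e\,d\lambda .$$

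Since $g$ is bounded, $L_{s,t}(z)$ is bounded in every $L^p$, uniformly in $(s,z)$. The claims follow by exponentiating and applying Hölder's inequality. ∎

**Lemma 4:** *Suppose that $X_\varepsilon$ is Markov along a sequence $\varepsilon\downarrow0$ on which $A(\varepsilon)/\varepsilon\to\alpha$. Then, for every $t\in(0,T)$ and $v\in V(t)$, the variable $v^\top\alpha S(t)$ is almost surely a function of $X(t)$.*

*Proof:* All limits in $\varepsilon$ are taken along the sequence.

*Step 1: test functions.* Let $u\in(t,T)$. Let $F$ be a bounded measurable functional of the path $X_t(\cdot)$ on $[t,u]$ that vanishes when this path leaves some fixed ball. Define

$$\phi(x)=E_{\mathbb Q}[F\,L_{t,u}(x)].$$

Then $\phi$ is bounded. By Lemma 3 it is continuously differentiable, with $\nabla\phi(x)=E_{\mathbb Q}[F\,L_{t,u}(x)S_{t,u}(x)]$.

Fix $x$. A vector $w$ is orthogonal to all of these gradients if and only if $w^\top S_{t,u}(x)=0$ almost surely for every $u$. By considering quadratic variation, we see that this holds if and only if $w^\top H=0$ almost everywhere on $(t,T)\times\mathbb R^m$. So, for each $x$, the gradients $\nabla\phi(x)$ span $V(t)$.

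By continuity, $\mathbb R^m$ is covered by countably many open sets, on each of which finitely many of the gradients form a basis of $V(t)$. It therefore suffices to show that each $\nabla\phi(X(t))^\top\alpha S(t)$ is a function of $X(t)$.

*Step 2: the Markov property.* By (3.4), $\phi(X(t))$ is the conditional $\mathbb P$-expectation of $F$ given $X$ on $[0,t]$. For $\varepsilon<t$, $F$ is a functional of the future of $X_\varepsilon$. Hence the conditional $\mathbb P$-expectation of $\phi(X(t))$ given $X_\varepsilon$ on $[\varepsilon,t]$ is a function of $X_\varepsilon(t)$.

Let $\nu$ be the $\mathbb P$-law of $X(\varepsilon)$, and abbreviate $\phi_z=\phi(z+X_\varepsilon(t))$ and $L_z=L_{\varepsilon,t}(z)$. By (3.4) and Bayes' formula, that conditional expectation is $\int\phi_zL_z\,d\nu\big/\int L_z\,d\nu$. Subtract $\int\phi_z\,d\nu$, which is also a function of $X_\varepsilon(t)$, and divide by $\varepsilon$. We find that

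$$\eta_\varepsilon\equiv\frac{\iint(\phi_z-\phi_{z'})(L_z-L_{z'})\,\nu(dz)\,\nu(dz')}{2\varepsilon\int L_z\,\nu(dz)}\quad\text{is a function of }X_\varepsilon(t). \tag{3.5}$$

*Step 3: the limit of $\eta_\varepsilon$.* Under $\mathbb P$, the martingale part $M$ of $X$ is Gaussian with covariance $A$. Outside an event of probability $O(e^{-\kappa/\sqrt\varepsilon})$ for some $\kappa>0$, we have $\sup_{r\le\varepsilon}|M(r)|\le\frac12\varepsilon^{1/4}$. For small $\varepsilon$ this implies $X(\varepsilon)=M(\varepsilon)+O(\varepsilon)$, because $b$ is bounded near the origin. So the set $\Delta=\{|z|,|z'|\le\varepsilon^{1/4}\}$ satisfies

$$(\nu\otimes\nu)(\Delta^c)=o(\varepsilon),\qquad \frac1{2\varepsilon}\iint_\Delta(z-z')(z-z')^\top\nu(dz)\,\nu(dz')\to\alpha. \tag{3.6}$$

Since $\phi$ is bounded and $E_{\mathbb Q}L_z\le1$, the contribution of $\Delta^c$ to the double integral in (3.5) is $o(\varepsilon)$ in $L^1(\mathbb Q)$.

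Now restrict to an event $\{\sup_{r\le t}|X(r)|\le n\}$. Lemma 3 and the continuity of $\nabla\phi$ give, uniformly on $\Delta$,

$$(\phi_z-\phi_{z'})(L_z-L_{z'})=L_{0,t}(0)\,\nabla\phi(X(t))^\top(z-z')(z-z')^\top S(t)+o(|z-z'|^2),$$

with the remainder measured in $L^1(\mathbb Q)$ on that event. In the same way, $\int L_z\,d\nu\to L_{0,t}(0)>0$ in probability. Since $n$ is arbitrary, (3.6) yields

$$\eta_\varepsilon\to\eta\equiv\nabla\phi(X(t))^\top\alpha S(t)\quad\text{in }\mathbb Q\text{-probability}.$$

*Step 4: measurability of the limit.* Let $E_\varepsilon$ denote conditional $\mathbb Q$-expectation given $X_\varepsilon(t)$. If $\zeta$ is a finite linear combination of coordinates of $X$, the Gaussian conditioning formula shows that $E_\varepsilon e^{i\zeta}\to E_0e^{i\zeta}$ in $L^2(\mathbb Q)$. Such exponentials span a dense subspace, so $E_\varepsilon\to E_0$ strongly. By (3.5),

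$$\arctan\eta=\lim\arctan\eta_\varepsilon=\lim E_\varepsilon\arctan\eta_\varepsilon=E_0\arctan\eta .$$

Thus $\eta$ is a function of $X(t)$. ∎

The last lemma turns this conclusion into a nonlinear version of the Riccati equation in Theorem 1. Let

$$q=\tfrac12\operatorname{div}(ag)+\tfrac12g^\top ag,$$

which is locally bounded.

**Lemma 5:** *Let $\mathcal I\subset(0,T)$ be an open interval and let $\Pi$ be a matrix with $\Pi H=H$ almost everywhere on $\mathcal I\times\mathbb R^m$. Suppose that $\Pi S(t)$ is a function of $X(t)$ for every $t\in\mathcal I$. Then, in the sense of distributions on $\mathcal I\times\mathbb R^m$,*

$$\partial_tH+\nabla^2q=0\qquad\text{and}\qquad H^\top-H=2\Omega \tag{3.7}$$

*for a constant skew-symmetric matrix $\Omega$.*

*Proof:* Write $\Pi S(t)=\psi(t,X(t))$. By the Radon–Nikodym theorem with a parameter, applied to the arctangents of the coordinates, we may take $\psi$ jointly Borel.

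We first check that $\psi(t,\cdot)$ is locally square integrable, locally uniformly in $t$. The variable $S(t)$ is square integrable on $\{\sup_{r\le t}|X(r)|\le n\}$. Under $\mathbb Q$, the process $X(r)-A(r)A(t)^{-1}X(t)$ for $r\le t$ is independent of $X(t)$. So, for large $n$, that event has conditional probability at least $\frac12$ given $X(t)=x$, uniformly for $(t,x)$ in a compact subset of $\mathcal I\times\mathbb R^m$. The density of $X(t)$ is bounded below on such a set, and the claim follows.

Fix $s<t$ in $\mathcal I$. Under $\mathbb Q$, the vector $X(s)$ has a positive density and is independent of $X_s$. Since $\Pi H=H$, for almost every $z$ we have almost surely

$$\psi(t,z+X_s(t))=\psi(s,z)+S_{s,t}(z).$$

The right side is a continuous semimartingale in $t$. Multiply it by $\varphi(z+X_s(t))$, where $\varphi\in C_c^\infty(\mathbb R^m)$, apply Itô's product rule, and integrate over $z$. The stochastic Fubini theorem applies after stopping $X_s$ on exit from a ball, since only a bounded set of $z$ then contributes. Translation invariance of Lebesgue measure gives

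$$\begin{aligned}\int\varphi\,\big(\psi(t,\cdot)-\psi(s,\cdot)\big)\,dx={}&\int_s^t\Big[\int\big(\varphi H+\psi\,\nabla\varphi^\top\big)\,dx\Big]dX(r)\\&+\int_s^t\!\!\int\Big(\tfrac12\psi\operatorname{tr}(a\nabla^2\varphi)+Ha\nabla\varphi-\varphi Hag\Big)dx\,dr .\end{aligned}$$

Every term except the Wiener integral is deterministic, so the deterministic integrand of that integral vanishes almost everywhere. Thus $\partial_j\psi_i=H_{ij}=\partial_ig_j$. Substituting this into the remaining terms gives

$$\partial_t\psi_i=-\tfrac12\sum_{j,l}a_{jl}\,\partial_l\partial_ig_j-(Hag)_i=-\partial_iq .$$

Differentiating in $x$ proves the first equation in (3.7). Since $\nabla^2q$ is symmetric, $H^\top-H$ does not depend on $t$.

Finally, $\partial_l\partial_ig_j=\partial_l\partial_j\psi_i$ is symmetric in $(l,i)$ and in $(l,j)$, hence in all three indices. So $\partial_l(\partial_ig_j-\partial_jg_i)=0$, and $H^\top-H$ does not depend on $x$ either. ∎

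*Proof of Theorem 2:* (a) Lemma 2 shows that $a=a(t)$ for almost every $t$. By (A), we may pass to a subsequence on which $A(\varepsilon)/\varepsilon$ converges to a positive definite matrix $\alpha$.

Let $[s,s')$ be a maximal interval on which $V(\cdot)$ is constant. Let $\Pi$ be the projection onto $V(s)$ that is orthogonal for the inner product $v^\top\alpha w$. Then $\Pi H=H$ almost everywhere on this interval, and $\Pi S(t)$ is a function of $X(t)$ by Lemma 4. Lemma 5 gives (3.7) on $(s,s')$.

To deduce the canonical form, let $\Phi(t,x)=\int_0^1g(t,\lambda x)^\top x\,d\lambda$. For almost every $t$, the field $g-\Omega x$ has a symmetric Jacobian, and $x^\top\Omega x=0$. Hence $\nabla\Phi=g-\Omega x$. By (3.7), the distributional Hessian in $x$ of $\Phi+\int_s^tq\,dr$ does not depend on $t$. This function therefore equals $U_0(x)+c(t)^\top x+d(t)$ almost everywhere, with $U_0$, $c$, and $d$ locally bounded. Set

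$$U=\Phi-c^\top x-d=U_0-\int_s^tq\,dr .$$

Then $\nabla U=g-\Omega x-c$, $\nabla^2U=H^\top-\Omega$, and $\partial_tU=-q$ are locally bounded, so $U$ has a continuous version. Since $\operatorname{tr}(a\Omega)=0$, these identities are (3.2).

(b) Assume (1). If $V(\cdot)$ is constant, then (3) is the conclusion of (a). Suppose instead that $b$ and $a$ are continuous. Then $g$ is continuous, so $t\mapsto\int\varphi H\,dx$ is continuous for every $\varphi\in C_c^\infty(\mathbb R^m)$. It follows that the matrices $\Omega$ of adjacent intervals agree, and that the first equation in (3.7) holds across their common endpoints. The construction of $U$ then applies on all of $[0,T)$, which proves (3).

Assume (3). Under $\mathbb Q$, Itô's formula applies to $U$ by mollification, because its weak derivatives are locally bounded and $X(r)$ has a density for $r>0$. By (3.2), it gives

$$dU(t,X(t))=\nabla U^\top dX-\tfrac12g^\top ag\,dt.$$

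Substitution in $L_{0,t}(0)$ proves (3.3). The same computation started from $(\varepsilon,z)$ gives

$$L_{\varepsilon,t}(z)=\frac{h(t,z+X_\varepsilon(t))}{h(\varepsilon,z)}\;e^{(\Omega z)^\top X_\varepsilon(t)}\;\exp\int_\varepsilon^t(\Omega X_\varepsilon+c)^\top dX_\varepsilon .$$

The last factor does not involve $z$. Integrating over the $\mathbb P$-law of $X(\varepsilon)$, we find that the law of $X_\varepsilon$ on $[\varepsilon,t]$ has a $\mathbb Q$-density of the form

$$\ell_t=h_\varepsilon(t,X_\varepsilon(t))\exp\int_\varepsilon^t(\Omega X_\varepsilon+c)^\top dX_\varepsilon ,$$

which is almost surely positive and finite. For $u>t$, the ratio $\ell_u/\ell_t$ depends only on $X_\varepsilon$ on $[t,u]$. Since $X_\varepsilon$ is Markov under $\mathbb Q$, Bayes' formula shows that it is Markov under $\mathbb P$. This proves (2), which implies (1). ∎

**Example 3:** The class in Theorem 2 contains diffusions that are neither Gaussian nor of gradient type. Take $m=2$, $T=\pi/2$, $a=I$, and $c=0$, and let $\Omega$ be the matrix $C$ of Example 1. Direct substitution verifies (3.2) for

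$$U(t,x)=\log\cosh(x_1+x_2\tan t)-\tfrac12(1+|x|^2)\tan t-\log\cos t .$$

Hence every incremental process of the diffusion with drift

$$b(t,x)=\Omega x-(\tan t)\,x+\tanh(x_1+x_2\tan t)\begin{pmatrix}1\\ \tan t\end{pmatrix}$$

is Markov.
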